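\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Why knowing when you don't know takes exponentially many samples for ReLU networks and which activation functions avoid this}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier knows when it doesn't know if, on every input, it either reports nearly correct class probabilities or abstains, and if it rarely abstains on fresh data. We study which activation functions allow this guarantee to be learned. We assume that the labels come from a network on the unit ball of $\R^d$ with a Lipschitz activation, fixed depth, bounded weight norms and arbitrary width. For ReLU, every learner needs $e^{\Omega(d)}$ samples. For input distributions whose norm has a bounded density given the direction, we prove that polynomially many samples suffice \emph{if and only if} the derivative of the activation extends to a bounded holomorphic function on a strip. This covers tanh, softplus, SiLU and GELU, and in this case polynomial time suffices as well. Without any assumption on the input distribution, we show that $\exp(d^{o(1)})$ samples suffice for these activations, though with no bound on the running time.
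\end{abstract}

\section{Introduction}

The confidence of a classifier is useful only if it can be trusted on inputs that nobody anticipated. Neural networks often fail this test \cite{nguyen}. Hein, Andriushchenko and Bitterwolf \cite{hein} proved that, under a mild condition, the confidence of a ReLU network tends to one along almost every ray, whereas that of an RBF network becomes uniform. They concluded that the architecture has to change, and asked for networks which provably know when they don't know. They also noted that their theorem does not cover bounded domains such as images.

Several guarantees have been obtained since. Confidence can be controlled at infinity by density models \cite{ccu} or by Bayesian averaging \cite{kristiadi}. It can also be certified to be low on balls around given outliers \cite{ccu,good,prood}. These results leave out most of a bounded domain. They do not exclude a confident and wrong prediction at an input which has not been inspected.

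The guarantee that excludes this is classical. It appears as reliable and probably useful learning \cite{rivest,kivinen}, perfect selective classification \cite{elyaniv} and ``knows what it knows'' learning \cite{kwik}. It is closely related to the eluder dimension \cite{russo} and to active learning with abstention \cite{zhu}. Linear and kernel models admit error bars which hold at all inputs \cite{srinivas}. The logits of norm-bounded networks with certain entire activations, such as erf, lie in a fixed kernel space \cite{shalev,zhang}. That embedding fails for tanh, sigmoid, softplus and SiLU once the weights exceed the radius of convergence. Polynomial approximation does not repair it directly, because pointwise error bars amplify the approximation error by a factor that grows with the dimension. Sup-norm recovery is known for random targets under the uniform distribution on the sphere \cite{dongma}. For ReLU an exponential lower bound on the eluder dimension is known \cite{dong}. We are not aware of an earlier bound subexponential in $d$ for tanh networks of unrestricted width and arbitrary fixed norm under general input distributions.

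In this paper we assume that the true class probabilities are given by a network of fixed depth, bounded weight norms and any width. We first consider input distributions with some randomness in the contrast, that is, in the norm of the input. For these we find the exact condition on a Lipschitz activation under which the guarantee can be learned from polynomially many samples: its derivative must be bounded and holomorphic on a strip. Smoothness of all orders is not enough. Under this condition we give a polynomial-time learner. We then remove every assumption on the input distribution and prove that $\exp(d^{o(1)})$ samples still suffice, compared with $e^{\Omega(d)}$ for ReLU. The constants depend on the depth, the norm bound and the accuracy, and the learners are not gradient descent on the network.

\section{Analytic activation functions produce uniformly analytic classifiers}

Let $|\cdot|$ be the Euclidean norm and $\B$ the closed unit ball of $\R^d$. The cube of images fits into $\B$ after centering and scaling. A network with $L$ hidden layers, $K$ classes and Lipschitz activation $\sigma$ is given by
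\[
f^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad f^{(l+1)}(x)=W^{(l+1)}\sigma(f^{(l)}(x))+b^{(l+1)},\quad l=1,\dots,L .
\]
We denote by $\Net(\sigma,L,B,K)$ the set of maps $p=\operatorname{softmax}(f^{(L+1)})$ for which the rows of $W^{(1)}$ have Euclidean norm at most $B$ and the rows of the other matrices have $\ell_1$-norm at most $B$. Widths and biases are arbitrary.

\begin{definition}
The activation $\sigma$ is \emph{strip analytic} if $\sigma'$ extends to a bounded holomorphic function on $\{|\Im u|<a\}$ for some $a>0$.
\end{definition}

Sigmoid, tanh, softplus, SiLU, GELU and sine are strip analytic. ReLU, leaky ReLU, ELU and hard swish are not.

For a homogeneous polynomial $g$ of degree $k$, let $\norm{g}_*$ be the infimum of $\sum_i|a_i|$ over all representations $g(v)=\sum_i a_i\prod_{l=1}^k\inner{w_{il},v}$ with real unit vectors $w_{il}$. This norm is submultiplicative and dominates the Frobenius norm of the symmetric coefficient tensor.

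For $0<r\le1$, let $\A_r$ be the set of $g:\R^d\to\R$ which have, at every $c\in\R^d$, an expansion into homogeneous polynomials
\begin{equation}\label{eq:A}
g(c+v)=\sum_{k\ge0}g_{c,k}(v)\quad(|v|\le r),\qquad \sum_{k\ge0}r^k\norm{g_{c,k}}_*\le2 .
\end{equation}
The set $\A_r$ is convex and symmetric. Its members extend holomorphically to the tube $\{z\in\C^d:|\Im z|<r\}$ and are bounded by $2$ there.

\begin{lemma}\label{le:analytic}
If $\sigma$ is strip analytic, there is $r=r(\sigma,L,B)>0$ such that all components of all $p\in\Net(\sigma,L,B,K)$ belong to $\A_r$.
\end{lemma}

Proofs are deferred to the appendix. The radius $r$ depends neither on the dimension nor on the width, but it can be far smaller than the diameter of the data.

\section{Why non-analytic networks cannot be learned reliably from polynomially many samples}

The learner receives $n$ independent pairs $(x_i,y_i)$, where $x_i$ is drawn from an unknown distribution $P$ on $\B$ and $y_i$ is drawn from $p(x_i)$. It returns a map $\hat p$ which sends each input to a probability vector or to the symbol $\bot$. We read $\bot$ as uniform confidence over the classes.

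\begin{definition}
A possibly randomized learner is \emph{$\epsilon$-reliable} for a network class and a family of input distributions if, for every $p$ in the class and every $P$ in the family:
\begin{enumerate}
\item[(R1)] with probability at least $1-\epsilon$, \emph{all} $x\in\R^d$ satisfy $\hat p(x)=\bot$ or $\norm{\hat p(x)-p(x)}_\infty\le\epsilon$;
\item[(R2)] a fresh input $x\sim P$ has $\hat p(x)=\bot$ with overall probability at most $\epsilon$.
\end{enumerate}
\end{definition}

On the event in (R1), the reported confidence never exceeds the true one by more than $\epsilon$. This includes noise, fooling images and inputs chosen by an adversary who knows $\hat p$.

\begin{definition}
For $0<\gamma\le1$, a distribution $P$ on $\B\setminus\{0\}$ has \emph{contrast spread} $\gamma$ if, conditionally on $x/|x|$, the norm $|x|$ has a density bounded by $1/\gamma$.
\end{definition}

For example, take any distribution of normalized images and multiply by an independent contrast factor which is uniform on $[1-\gamma,1]$. The directions are unrestricted. They may be discrete, or confined to a subspace outside of which the data do not determine $p$.

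Both lower bounds use the following observation.

\begin{lemma}\label{le:two}
Let $K=2$, $\epsilon\le1/12$ and $(1+e^{-c_0})^{-1}>1/2+2\epsilon$. Suppose that for every $x$ in a set of $P$-measure at least $1/2$ the class contains a network with logits $(f_x,0)$ such that $|f_x(x)|\ge c_0$ and $\E_P|f_x|\le\delta$. Then every $\epsilon$-reliable learner for $P$ needs $n\ge1/\delta$ samples.
\end{lemma}

The first consequence is the spherical cap construction of \cite{dong} in the present language. We include it for comparison.

\begin{theorem}\label{th:relu}
Every $\frac1{40}$-reliable learner for $\Net(\mathrm{ReLU},1,1,2)$ and the distributions of contrast spread $\frac12$ needs $n\ge e^{d/32}$ samples.
\end{theorem}

A ReLU unit can vanish on the entire training set and still fire on the test point. Since the bound holds for all learners, ensembles, Bayesian averaging and training on synthetic noise cannot remove this obstacle.

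One might expect the obstacle to disappear for activations without flat pieces. The next theorem shows that a superpolynomial barrier remains for every failure of strip analyticity.

\begin{theorem}\label{th:converse}
Let $\sigma$ be Lipschitz and not strip analytic. There is $\epsilon>0$ with the following property. For every $C$ there are arbitrarily large $d$ for which every $\epsilon$-reliable learner for $\Net(\sigma,1,2,2)$ and the distributions of contrast spread $\frac12$ needs more than $d^C$ samples.
\end{theorem}

The inputs in the proof contain both a vector $v$ and its tensor power $v^{\otimes k}$. One group of units reads $\inner{v,v_0}^k$ directly. A second group imitates the first from $\inner{v,v_0}$ whenever this inner product is small. Non-analyticity makes the imitation possible with negligible output weights. The two groups then cancel on typical data, but not at $v=v_0$.

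\section{Reliable learning of analytic networks}\label{sec:learn}

Our learner follows the usual principle of abstaining wherever the hypotheses that fit the data disagree \cite{elyaniv}. Let $\norm{g}_n^2=\frac1n\sum_i g(x_i)^2$. For each class $j$, the learner computes the least squares fit $\hat g_j$ to the indicators $\mathbf 1\{y_i=j\}$ over a ball $\G$ of polynomials of degree $O(\log n)$. At an input $x\in\B$ it considers the interval
\begin{equation}\label{eq:interval}
I_j(x)=\{g(x):\ g\in\G,\ \norm{g-\hat g_j}_n\le2\delta,\ g\text{ admissible}\}.
\end{equation}
Admissibility is a convex constraint which expresses Lemma~\ref{le:analytic}. It is specified in the appendix, together with $\G$ and $\delta$.

If all intervals are nonempty and have length at most $\epsilon/4$, the learner picks a point in each and reports the probability vector nearest to these values in sup norm. Otherwise, and outside $\B$, it reports $\bot$.

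\begin{theorem}\label{th:poly}
Let $\sigma$ be strip analytic. For all $L,B,K,\epsilon$ there is $C$ such that, for all $d$ and $\gamma$, the class $\Net(\sigma,L,B,K)$ has an $\epsilon$-reliable learner for the distributions of contrast spread $\gamma$ which uses
\[
n\le(2d)^{C\log(2/\gamma)}
\]
samples. Training and each evaluation of $\hat p$ take time polynomial in $n$ and $d$. Property (R1) holds for every distribution on $\B$.
\end{theorem}

Thus the assumption on the contrast affects only how often the learner abstains. The proof moves along the rays $\alpha x$ that produce overconfidence in \cite{hein}, but inward. Two hypotheses which agree on the data have nearly the same Taylor coefficients at the origin along the training rays. These coefficients are polynomials in the direction, so they also agree along a fresh ray. Analytic continuation carries this agreement out to the test point.

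Together with Theorem~\ref{th:converse}, this gives the characterization.

\begin{corollary}
A Lipschitz activation $\sigma$ is strip analytic if and only if, for all fixed $L,B,K,\epsilon,\gamma$, the class $\Net(\sigma,L,B,K)$ has $\epsilon$-reliable learners for contrast spread $\gamma$ with sample size polynomial in $d$.
\end{corollary}

For a general distribution, such as one on binary or normalized images, agreement on the data gives no information along a single ray. Nevertheless, the following uniqueness principle holds.

\begin{theorem}\label{th:unique}
For all $r,\epsilon,\kappa\in(0,1]$ there is $d_0$ such that, for $d\ge d_0$ and \emph{every} distribution $P$ on $\B$,
\[
P\Big(\Big\{x:\ \text{some } g\in\A_r\text{ has }\norm{g}_{L^2(P)}\le e^{-d^\kappa}\text{ and }|g(x)|>\epsilon\Big\}\Big)\le\epsilon .
\]
\end{theorem}

The function $g$ may be chosen after $x$, which distinguishes this statement from a generalization bound. The proof replaces the ray by a real analytic curve which starts at $x$ and is built from the moment tensors of the data. Every $g$ that is small on the data is small on a piece of this curve. We borrow two ideas from quantum information: the variational formula for resolvents of the relative modular operator \cite{kosaki,petz}, and the principle that information available in two disjoint subsystems is nearly classical \cite{brandao}. The appendix uses only elementary matrix versions of them and proves these.

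\begin{corollary}\label{co:all}
Let $\sigma$ be strip analytic and fix $L,B,K,\epsilon$ and $\kappa>0$. For all sufficiently large $d$, the class $\Net(\sigma,L,B,K)$ has an $\epsilon$-reliable learner for the family of all distributions on $\B$ which uses at most $\exp(d^\kappa)$ samples.
\end{corollary}

We make no claim about the running time of this second learner.

\section{Conclusion}

When the labels come from a norm-bounded network of fixed depth, the activation function determines the cost of knowing when one doesn't know. Under a fixed contrast spread the cost is polynomial exactly for strip analytic activations. For arbitrary input distributions it is $\exp(d^{o(1)})$ for these activations and exponential for ReLU. We have not been able to decide whether it is polynomial in that generality. The exponents are large, and the assumption that the class contains the true conditional probabilities is used throughout. Practical versions remain to be found.

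\appendix
\begin{center}\Large\textbf{Appendix}\end{center}
\section{Proofs}

Constants $C$ and $q>1$ may change from line to line. They never depend on $d$, $n$, $\gamma$ or $P$.

\subsection{Analyticity}

\begin{proof}[Proof of Lemma \ref{le:analytic}]
Fix $c$. Power series in $v$ with the norm $\norm{g}=\sum_kr^k\norm{g_k}_*$ form a Banach algebra. Let $|\sigma'|\le\Lambda$ on $\{|\Im u|<a\}$. At any real $u_0$, the $j$-th Taylor coefficient of $\sigma$ is at most $\Lambda a^{1-j}$ in modulus for $j\ge1$. Hence
\[
\norm{\sigma(u_0+h)-\sigma(u_0)}\le2\Lambda\norm{h}\qquad\text{whenever }\norm h\le a/2 .
\]
The increments $f_i^{(1)}(c+v)-f_i^{(1)}(c)$ have norm at most $Br$, and each further layer multiplies this bound by at most $2\Lambda B$. Choose $r$ so that all the bounds are at most $\min(a/2,1/4)$. If $h_j$ are the increments of the logits, then
\[
p_j(c+v)=\frac{p_j(c)e^{h_j}}{1+\sum_lp_l(c)(e^{h_l}-1)}
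\]
has norm at most $e^{1/4}/(2-e^{1/4})<2$.
\end{proof}

We need two facts from one complex variable. Both are standard in substance. Write $\Omega_r=\{|\Re z|<1+r,\ |\Im z|<r\}$.

\begin{lemma}\label{le:sum}
For each $r\in(0,1]$ there are $C,q>1$ and real numbers $\lambda_{m,k}$, $0\le k\le m$, with $|\lambda_{m,k}-1|\le C^{k+1}q^{-m}$ such that the following holds. If $\varphi$ is holomorphic on $\Omega_r$ with Taylor coefficients $\varphi_k$ at $0$, then
\[
\Big|\varphi(z)-\sum_{k\le m}\lambda_{m,k}\varphi_kz^k\Big|\le Cq^{-m}\sup_{\Omega_r}|\varphi|\qquad(z\in\overline{\Omega}_{r/2}).
\]
\end{lemma}
\begin{proof}
By convexity, the ratios $z/\zeta$ with $z\in\overline\Omega_{r/2}$ and $\zeta\in\partial\Omega_{3r/4}$ avoid $[1,\infty)$. They form a compact set $S$ which is star-shaped about $0$, contains a disc around $0$ and is invariant under conjugation.

The Bernstein--Walsh theorem \cite{ransford} says that a function holomorphic near a compact set with connected complement is approximated there by polynomials of degree $m$ with error $Cq^{-m}$. Let $\sum_k\lambda_{m,k}w^k$ approximate $1/(1-w)$ on $S$ in this way. By symmetry the coefficients can be taken real, and Cauchy's estimate on the disc gives the bound on them. Insert this approximation into
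\[
\varphi(z)=\frac1{2\pi i}\oint_{\partial\Omega_{3r/4}}\frac{\varphi(\zeta)}{1-z/\zeta}\,\frac{d\zeta}\zeta . \qedhere
\]
\end{proof}

\begin{lemma}\label{le:prop}
Let $\Omega$ be an open rectangle and $S\subset\Omega$ compact. There is $C$ such that the following holds for $\gamma,\tau\in(0,1]$. If $\varphi$ is holomorphic with $|\varphi|\le1$ on $\Omega$, and $|\varphi|\le\tau$ on a compact set $E\subset S\cap\R$ of length at least $\gamma/2$, then $|\varphi|\le\tau^{\theta}$ on $S$, where $\theta=1/(C\log(2/\gamma))\le1$.
\end{lemma}
\begin{proof}
Let $V(z)$ be the average over $t\in E$ of the Green function $G_\Omega(z,t)$. It is continuous, harmonic off $E$, zero on $\partial\Omega$, and bounded below on $S$ by a positive constant. From $G_\Omega(z,t)\le\log(\operatorname{diam}\Omega/|z-t|)$ we get $V\le C\log(2/\gamma)$. The maximum principle on $\Omega\setminus E$ gives $\log|\varphi|\le(V/\max V)\log\tau$.
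\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Lemma \ref{le:two}]
Let $A(x)$ be the event that $\hat p(x)\ne\bot$ and $|\hat p_1(x)-1/2|\le\epsilon$. Under the zero network, the $P$-average of $\Pr A(x)$ is at least $1-2\epsilon$. Under the network $f_x$, (R1) gives $\Pr A(x)\le\epsilon$. The two laws of the sample are within $n\delta/4$ in total variation. Hence $1-2\epsilon\le1/2+\epsilon+n\delta/4$, so $n\delta\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relu}]
Let the direction be uniform on the sphere and the norm independently uniform on $[1/2,1]$. Put $f_x(y)=\max\{0,\inner{x/|x|,y}-1/4\}$. Then $f_x(x)\ge1/4$. The cap $\{u:\inner{u,u_0}\ge t\}$ has measure at most $e^{-dt^2/2}$, so $\E_P|f_x|\le e^{-d/32}$. Apply Lemma~\ref{le:two}.
\end{proof}

The next lemma says that a non-analytic activation produces oscillations at subexponential cost. We use Bernstein's inequalities \cite{boas}: a bounded function $h$ with spectrum in $[-\omega,\omega]$ is entire and satisfies $|h^{(j)}(z)|\le\omega^je^{\omega|\Im z|}\norm h_\infty$.

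\begin{lemma}\label{le:waves}
Let $\sigma$ be Lipschitz and not strip analytic, and let $0<\beta<1/2$. There are arbitrarily large $M$ such that for each $\xi\in[-M,M]$ some finite sum satisfies
\[
\sup_{|t|\le1}\Big|e^{i\xi t}-\sum_lc_l\,\sigma(a_lt+b_l)\Big|\le e^{-M/2},\qquad a_l\in[-1,1],\quad b_l\in\R,\quad\sum_l|c_l|\le e^{\beta M}.
\]
\end{lemma}
\begin{proof}
Take a smooth, real, even $\chi$ supported in $[-1,1]$ whose integer translates sum to one. Let $\phi_j$ have Fourier transform $\chi(\cdot-j)$. For $j\ne0$ we have $\int\phi_j=0$, so $h_j=\sigma*\phi_j$ is bounded. Moreover, $h_{-j}=\overline{h_j}$ and $\sigma'=\sigma'*\phi_0+\sum_{j\ne0}h_j'$.

If $\norm{h_j}_\infty$ decayed exponentially, Bernstein's inequalities would make $\sigma$ strip analytic. So for every $\beta_1>0$ there are arbitrarily large $\omega$ with $\norm{h_\omega}_\infty\ge e^{-\beta_1\omega/2}$. Choose $b_0$ with $|h_\omega(b_0)|\ge\norm{h_\omega}_\infty/2$ and put
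\[
H(u)=e^{-i\omega u}\,h_\omega(u+b_0)/h_\omega(b_0).
\]
Then $H(0)=1$ and $|H^{(j)}(u)|\le2e^{|\Im u|}$. Set $M=\omega/\Lambda$ and $J=\lceil\beta_2M\rceil$, with $\Lambda\ge16$ and $\beta_2\le1/2$ chosen below.

Let $\mu$ be a complex measure on $[-1,1]$ of total variation at most $e^M$ with $|\int\sigma(at+b)\,d\mu(t)|\le1$ for all $a\in[-1,1]$ and $b\in\R$. Write $\hat\mu(z)=\int e^{izt}d\mu(t)$. By the Hahn--Banach theorem it suffices to prove $|\hat\mu|\le e^{\beta M}/2$ on $[-M,M]$ for all such $\mu$. Indeed, $e^{i\xi t}$ is then within $e^{\beta M}e^{-M}$ of a sum of the required form.

The entire function $F(a)=\int e^{i\omega at}H(at)\,d\mu(t)$ is at most $e^{3\omega}$ in modulus on the unit disc. On $[-1,1]$ it is at most $\norm{\phi_0}_1/|h_\omega(b_0)|\le e^{\beta_1\omega}$ for large $\omega$. In a half disc, the harmonic measure of the arc at a point $a$ with $|a|\le1/2$ is $O(|\Im a|)$. Therefore, for $z$ within distance $J$ of $[-M,M]$,
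\[
|F(z/\omega)|\le e^{\beta_1\omega+C_0J},
\]
where $C_0$ is an absolute constant.

Expanding $H$ at zero gives
\[
F(z/\omega)=\sum_{j\ge0}H^{(j)}(0)\,(-iz/\omega)^j\,\hat\mu^{(j)}(z)/j!\,,\qquad\text{where }|z/\omega|\le2/\Lambda .
\]
Let $m_l$ be the maximum of $|\hat\mu|$ within distance $l$ of $[-M,M]$. Cauchy's estimate on unit discs yields $m_l\le e^{\beta_1\omega+C_0J}+(8/\Lambda)m_{l+1}$ for $l<J$. Since $m_J\le e^{M+J}$,
\[
m_0\le2e^{\beta_1\omega+C_0J}+(8e/\Lambda)^Je^M .
\]
Choose $\beta_2$ with $C_0\beta_2\le\beta/4$, then $\Lambda$ with $(8e/\Lambda)^{\beta_2}\le1/e$, and then $\beta_1=\beta/(4\Lambda)$. For large $M$ this gives $m_0\le e^{\beta M}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
Let $S$ be the convolution of $\sigma$ with a standard Gaussian, minus its value at $0$. It is entire, and it is nonconstant because $\sigma$ is. So there is $c_0>0$ with $|S|\ge2c_0$ on at least half of $[1/2,1]$. Fix $\epsilon$ as in Lemma~\ref{le:two}. It depends only on $\sigma$.

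Fix an integer $A\ge1$ and take a large $M$ from Lemma~\ref{le:waves} with $\beta=1/(100A)$. Put $k=\lfloor M/(16A)\rfloor$ and $D=Ak$. Let $P$ be the law of
\[
x=\rho\,(1,v,v^{\otimes k})/\sqrt3,
\]
where $v$ is uniform on the unit sphere of $\R^D$ and $\rho$ is independently uniform on $[1/2,1]$. It has contrast spread $1/2$. As $v^{\otimes k}$ is symmetric, the dimension is
\[
d=1+D+\tbinom{D+k-1}k\le(3A+3)^k\qquad\text{for large }k.
\]
Fix a point $x_0$ of the support, with parameters $\rho_0,v_0$, and write $t=\inner{v,v_0}$. The quantities $\rho$, $u=\rho t$ and $\rho t^k$ are linear forms in $x$ of norm $\sqrt3$.

\emph{A trigonometric imitation.} We have $S(\rho t^k)=S(u^k\rho^{1-k})$. As a function of $a=2\rho-3/2$ and $b=8u$, the right side is holomorphic near the closed unit bidisc and is at most $C2^{-k}$ on it. The same bound holds for its Taylor coefficients.

If $|t|\le1/16$, then $|a|,|b|\le1/2$, so $a=\frac12\arcsin(\sin2a)$ and likewise for $b$. The Taylor coefficients of $\frac12\arcsin$ are nonnegative and sum to $\pi/4<1$. Substitution therefore expresses $S(\rho t^k)$ as a power series in $\sin2a$ and $\sin2b$ whose coefficients have absolute sum at most $C2^{-k}$. Truncating at total degree $D$ costs at most $C(\sin1)^D\le Ce^{-D/6}$. The truncation is a combination of the exponentials $e^{i(4j\rho+16j'u)}$ with $|j|+|j'|\le D$, again with absolute coefficient sum at most $C2^{-k}$.

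\emph{A network imitation.} Apply Lemma~\ref{le:waves} to each exponential, with $\xi=16D$ and the linear form $(4j\rho+16j'u)/(16D)\in[-1,1]$. Taking real parts gives a one-hidden-layer network $N$ with first-layer norms at most $\sqrt3$ and output weights of $\ell_1$-norm at most
\[
C2^{-k}e^{\beta M}\le C2^{-k}e^{0.16(k+1)}=o(1).
\]
On the part of the support where $|t|\le1/16$ we have $|N(x)-S(\rho t^k)|\le Ce^{-D/6}$, and in particular $N=o(1)$. Since the Lipschitz constant of $N$ is $o(1)$, it follows that $N=o(1)$ on all of $\B$.

\emph{Cancellation.} Up to a constant, $S$ is a uniform limit on $[-1,1]$ of convex combinations of translates of $\sigma$. Hence the class contains a network with logits $(f_{x_0},0)$ such that $f_{x_0}$ is within $e^{-D}$ of $S(\rho t^k)-N(x)$ on the support. Since $\Pr(|t|>1/16)\le2e^{-D/512}$,
\[
\E_P|f_{x_0}|\le Ce^{-D/512},\qquad f_{x_0}(x_0)=S(\rho_0)+o(1).
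\]
Lemma~\ref{le:two} gives $Cn\ge e^{Ak/512}\ge d^{A/(512\log(3A+3))}$. The exponent is unbounded in $A$.
\end{proof}

\subsection{The learner}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Take $r$ from Lemma~\ref{le:analytic}. For $g\in\A_r$ put $g^{[m]}=\sum_{k\le m}\lambda_{m,k}g_{0,k}$. By Lemma~\ref{le:sum}, $|g-g^{[m]}|\le Cq^{-m}$ on $\B$, and $|g^{[m]}(zu)|\le C_1$ for all unit vectors $u$ and $z\in\overline\Omega_{r/2}$.

Let $\G$ be the set of polynomials $\sum_{k\le m}\inner{T_k,x^{\otimes k}}$ with $\sum_k|T_k|^2\le\Lambda^{2(m+1)}$. Here $\Lambda=\Lambda(r)$ is so large that all $g^{[m]}$ lie in $\frac12\G$.

\emph{Sampling.} The set $\G$ is a ball for the kernel $\sum_{k\le m}\inner{x,x'}^k$, which is at most $m+1$ on $\B$. For independent, not necessarily identically distributed pairs $(x_i,t_i)\in\B\times[0,1]$, symmetrization and contraction \cite{bartlett} give
\[
\E\sup_{g\in2\G}\Big|\frac1n\sum_i\big[(g(x_i)-t_i)^2-\E(g(x_i)-t_i)^2\big]\Big|\le\frac{C(m+1)\Lambda^{2(m+1)}}{\sqrt n}.
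\]
Let $u_i=x_i/|x_i|$, let $\nu_i$ be the law of $|x_i|$ given $u_i$, and put
\[
\norm g_{\rm ray}^2=\frac1n\sum_i\int g(tu_i)^2\,d\nu_i(t).
\]
Apply the bound with $t_i=\mathbf 1\{y_i=j\}$, with $t_i=0$, and with $t_i=0$ conditionally on the directions. Choose $m=\lfloor c\log n\rfloor$ with $c=c(r)$ small. By Markov's inequality there is $\delta=C(r,K,\epsilon)\,n^{-a}$, with $a=a(r)>0$, such that $|g-g^{[m]}|\le\delta$ on $\B$ for all $g\in\A_r$ and, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:event}
\norm{\hat g_j-p_j^{[m]}}_n\le\delta\ \text{ for all }j,\qquad
\max\big(\norm g_{L^2(P)},\norm g_{\rm ray}\big)\le\norm g_n+\delta\ \text{ for all }g\in2\G .
\end{equation}
We take $n$ large enough that $\delta\le\epsilon/16$.

\emph{Admissibility and running time.} By Markov's polynomial inequality on the four sides, there is a set $Z$ of $O(m^2)$ points of $\partial\Omega_{r/2}$ such that every polynomial of degree at most $m$ satisfies $\sup_{\Omega_{r/2}}|\varphi|\le2\max_Z|\varphi|$. Let $u_0$ be the direction of the query $x$; the zero vector is assigned an arbitrary direction. Call $g$ admissible if
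\[
|g(zu_i)|\le2C_1\qquad\text{for all }z\in Z\text{ and }i=0,\dots,n.
\]
Projecting each $T_k$ onto the span of the $u_i^{\otimes k}$ preserves all these values and does not increase the norm. So the least squares fits and the endpoints of \eqref{eq:interval} are given by second-order cone programs of polynomial size, with data $\inner{u_i,u_l}^k$. On \eqref{eq:event}, $p_j^{[m]}$ is feasible with inverse polynomial slack. The programs can thus be solved in polynomial time to inverse polynomial accuracy, for which the estimates below leave room.

\emph{Property (R1).} On \eqref{eq:event} we have $p_j^{[m]}(x)\in I_j(x)$ for all $x\in\B$ simultaneously. If the learner answers, its chosen values are within $\epsilon/4+\delta<\epsilon/2$ of $p(x)$. The nearest probability vector is then within $\epsilon$ of $p(x)$. This uses nothing about $P$.

\emph{Property (R2).} Let $x\sim P$ be fresh, and let $g=\sum_kg_k$ be the difference of two polynomials feasible in \eqref{eq:interval}, split into homogeneous parts. The functions $\varphi_i(z)=g(zu_i)$ are bounded by $8C_1$ on $\Omega_{r/2}$. For $i\ge1$ put $\tau_i=\norm{\varphi_i}_{L^2(\nu_i)}$. By \eqref{eq:event}, $\frac1n\sum_i\tau_i^2\le25\delta^2$.

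The set $\{t\in[0,1]:|\varphi_i(t)|\le2\tau_i\}$ has $\nu_i$-measure at least $3/4$, hence length at least $3\gamma/4$. Lemma~\ref{le:prop} with $S=\overline\Omega_{r/4}$ and Cauchy's estimate give $|g_k(u_i)|\le C^{k+1}\tau_i^\theta$. By Jensen's inequality,
\begin{equation}\label{eq:coef}
\frac1n\sum_{i=1}^ng_k(u_i)^2\le C^{2k+2}\delta^{2\theta}.
\end{equation}

Let $\ell_k$ be the maximum of $h(u_0)^2/\sum_{i=0}^nh(u_i)^2$ over homogeneous polynomials $h$ of degree $k$. This is a diagonal entry of a projection on $\R^{n+1}$ of rank at most $d^k$. By exchangeability, $\E\ell_k\le d^k/(n+1)$. So for a fixed $J$, with probability at least $1-\epsilon/2$,
\[
\ell_k\le\frac{2(J+1)d^J}{\epsilon n}\le\frac12\qquad\text{for all }k\le J,
\]
provided $n\ge4(J+1)d^J/\epsilon$. In that case $g_k(u_0)^2\le2\ell_k\sum_{i\ge1}g_k(u_i)^2$. Combine this with \eqref{eq:coef} and apply Lemma~\ref{le:sum} to $\varphi_0$, with radius $r/2$ and degree $J$. We obtain
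\[
|g(x)|\le C(r,J,\epsilon)\,d^{J/2}\delta^\theta+Cq^{-J}.
\]
Choose $J$ so that the second term is at most $\epsilon/16$. Since $1/\theta=O(\log(2/\gamma))$, some $n\le(2d)^{C\log(2/\gamma)}$ makes the first term at most $\epsilon/16$. All intervals then have length at most $\epsilon/8$, except with probability $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:all}]
We may assume $\kappa\le1$. Use the same $\G$ and $\delta$, but call a polynomial admissible if it is within $\delta$ on $\B$ of a member of $\A_r$. The proof of (R1) is unchanged.

On \eqref{eq:event}, the difference of two feasible polynomials is uniformly within $2\delta$ of $2g$, for some $g\in\A_r$ with $\norm g_{L^2(P)}\le4\delta$. For $n=\lfloor\exp(d^\kappa)\rfloor$ and large $d$ we have $4\delta\le\exp(-d^{\kappa/2})$. Theorem~\ref{th:unique}, applied with $\epsilon/16$ and $\kappa/2$, shows that all intervals have length at most $\epsilon/4$ outside a set of $P$-measure $\epsilon/16$.
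\end{proof}

\subsection{Arbitrary input distributions}

Let $\psi$ be a random unit vector in $\R^{d+2}$ whose first coordinate equals $1/2$. Write $\psi^n=\psi^{\otimes n}$ and
\[
R_n=\E\,\psi^n(\psi^n)^T,\qquad S_n=R_n\otimes I,\qquad V_n(z)=S_n^{-z}R_{n+1}^z .
\]
Powers of a positive semidefinite matrix are taken on its range and are zero on its kernel. Since $\psi\psi^T\preceq I$, we have $R_{n+1}\preceq S_n$. The L\"owner--Heinz inequality gives $R_{n+1}^{2z}\preceq S_n^{2z}$ for $0<z\le1/2$, so $V_n(z)$ is a contraction for these $z$.

The key lemma says that, for suitable $n$, this contraction changes only the last tensor factor, and moves it along an entire curve which is real on the real axis.

\begin{lemma}\label{le:curve}
For all $J\in\mathbb N$ and $s_0,\eta>0$ there are $N_0,d_0$ with the following property. For $d\ge d_0$ and any such $\psi$ there are $N\le N_0$ and real vectors $v_a=v_a(\psi)$, $0\le a\le2$, with $\E\int_0^2|v_a-\psi|\,da\le2$, such that
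\[
Y(s)=\psi+\int_0^2se^{-sa}(v_a-\psi)\,da
\]
satisfies, for $0<s\le2s_0$ and $N\le n<N+J$,
\begin{equation}\label{eq:curve}
\E\big|V_n(s/\log d)\,\psi^{n+1}-\psi^n\otimes Y(s)\big|\le\eta,\qquad\E\,|Y_1(s)-1/2|\le\eta .
\end{equation}
\end{lemma}
\begin{proof}
\emph{A least squares problem.} For $a\ge0$ let
\begin{equation}\label{eq:var}
e_n(a)=\min_X\ \E\,|(I-X)\psi^{n+1}|^2+d^{-a}\tr(X^TS_nX),
\end{equation}
where $X$ ranges over real matrices. The choices $X=0$ and $X=I$ give $e_n(a)\le\min(1,(d+2)d^{-a})$.

Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $S_n$ and $R_{n+1}$, and let $o_{ij}$ be the inner products of the corresponding orthonormal eigenvectors. The numbers $\pi_{ij}=\mu_jo_{ij}^2$ sum to one. If $\pi_{ij}>0$ then $\lambda_i>0$, and we put $\ell_{ij}=\log_d(\lambda_i/\mu_j)$. For a function $\varphi$ let $[\varphi]$ be the matrix with entries $o_{ij}\varphi(\ell_{ij})$ in these two bases, and zero where $\pi_{ij}=0$. Then
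\[
\E\,|[\varphi]\psi^{n+1}|^2=\sum_{i,j}\pi_{ij}\varphi(\ell_{ij})^2,\qquad V_n(s/\log d)=[e^{-s\ell}].
\]
The objective in \eqref{eq:var} equals $\sum_{i,j}\big(\mu_j(o_{ij}-X_{ij})^2+d^{-a}\lambda_iX_{ij}^2\big)$. So a minimizer is $X_{n,a}=[(1+d^{\ell-a})^{-1}]$.

\emph{From the minimizers to $V_n$.} Put $\ell_0=1/\sqrt{\log d}$ and
\[
\varphi(\ell)=e^{-s\ell}-\int_0^\infty\frac{se^{-sa}}{1+d^{\ell-a}}\,da .
\]
The function $a\mapsto(1+d^{\ell-a})^{-1}$ is within $O(1/\log d)$ of $\mathbf 1\{a>\ell\}$ in $L^1$. Hence $\varphi\to0$ uniformly on $\ell\ge-\ell_0$ as $d\to\infty$. For $\ell<-\ell_0$ we have $|\varphi(\ell)|\le e^{-s\ell}$. Since
\[
\sum_{i,j}\pi_{ij}d^{-\ell_{ij}}=\tr\big(R_{n+1}\cdot R_{n+1}^{1/2}S_n^{-1}R_{n+1}^{1/2}\big)\le1,
\]
these $\ell$ contribute at most $(e^{2s}/d)^{\ell_0}=o(1)$ to $\sum\pi_{ij}\varphi(\ell_{ij})^2$. Therefore, uniformly in $n$, in $s\le2s_0$ and in the law of $\psi$,
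\begin{equation}\label{eq:mix}
\E\,\Big|V_n(s/\log d)\psi^{n+1}-\int_0^\infty se^{-sa}X_{n,a}\psi^{n+1}\,da\Big|^2=o(1).
\end{equation}

\emph{Stabilization.} Let $M\le n$. Let $X'$ act as $X_{M,a}$ on some $M$ of the first $n$ factors together with the last one, and as the identity on the others. Partial traces of $R_n$ equal $R_M$, so $X'$ has objective value $e_M(a)$ in \eqref{eq:var}. Thus $e_n(a)$ is nonincreasing in $n$. As the objective is quadratic,
\begin{equation}\label{eq:strong}
\E\,|(X'-X_{n,a})\psi^{n+1}|^2\le e_M(a)-e_n(a).
\end{equation}
Given $\eta'>0$, one of the first $\lceil2/\eta'\rceil$ numbers $M=J,3J,9J,\dots$ satisfies
\[
\int_0^2\Delta(a)\,da\le\eta',\qquad\text{where }\Delta=e_M-e_{3M}.
\]
Put $N=2M$. Let $v_a$ be the vector obtained by contracting the first $M$ factors of $X_{M,a}\psi^{M+1}$ with $\psi^M$. Then $\E|v_a-\psi|^2\le e_M(a)\le1$, which gives the integral bound in the statement.

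\emph{Two disjoint blocks.} For $2M\le n\le3M$, form $X'$ and $X''$ as above from two disjoint blocks of $M$ factors. Let $\Pi$ project the first block onto $\psi^M$. By the definition of $v_a$,
\[
\Pi X'\psi^{n+1}=\psi^n\otimes v_a .
\]
On the other hand $(I-\Pi)X''\psi^{n+1}=0$, because $X''$ does not touch the first block. Hence
\[
|X'\psi^{n+1}-\psi^n\otimes v_a|=|(I-\Pi)(X'-X'')\psi^{n+1}|\le|(X'-X'')\psi^{n+1}|.
\]
Applying \eqref{eq:strong} to $X'$ and $X''$ gives
\[
\E\,|X_{n,a}\psi^{n+1}-\psi^n\otimes v_a|\le3\sqrt{\Delta(a)}\qquad(0\le a\le2).
\]
For $a>2$ we have $\E|X_{n,a}\psi^{n+1}-\psi^{n+1}|^2\le(d+2)/d^2$. Inserting both bounds into \eqref{eq:mix} bounds the first expectation in \eqref{eq:curve} by $6s_0\sqrt{2\eta'}+o(1)$. This is at most $\eta$ for small $\eta'$ and large $d$.

\emph{The first coordinate.} Let $\Pi_1$ project the last factor onto the first coordinate axis. It commutes with $S_M$, so the objective splits into a term in $\Pi_1X$ and a term in $(I-\Pi_1)X$. Taking $\Pi_1X=\Pi_1$ gives the first term the value $d^{-a}$. By minimality, $\E|(v_a)_1-1/2|^2\le d^{-a}$. Hence $\E|Y_1(s)-1/2|\le4s_0/\log d$.
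\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
Call $x$ bad if it lies in the set in the statement, which is open. Suppose that the bad points have mass more than $\epsilon$, and let $P_0$ be $P$ conditioned on them. We will find a bad point at which every $g\in\A_r$ with $\norm g_{L^2(P)}\le e^{-d^\kappa}$ is at most $\epsilon$ in modulus, a contradiction.

Put $s_0=(4/\kappa)\log(64/r)$. We choose $J$ large in terms of $r,\epsilon,\kappa$, then $\eta$ small, and finally $d$ large. Constants $C_J$ may depend on $r,\epsilon,\kappa,J$.

\emph{Step 1: a concentrated reweighting.} Put $\tau=d^{\kappa/2}$. The function
\[
Z(c)=\int e^{-\tau|y-c|^2/2}\,dP_0(y)
\]
attains its maximum over $\R^d$ at some $c\in\B$, and $Z(c)\ge Z(0)\ge e^{-\tau/2}$. Let $Q$ have density $e^{-\tau|y-c|^2/2}/Z(c)$ with respect to $P_0$. Then $dQ/dP\le e^{\tau/2}/\epsilon$.

The inequality $Z(c+w)\le Z(c)$ reads $\E_Qe^{\tau\inner{w,y-c}}\le e^{\tau|w|^2/2}$. Writing $\norm\cdot_l$ for the norm of $L^l(Q)$, we obtain
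\begin{equation}\label{eq:subg}
\norm{\inner{w,y-c}}_l\le C\sqrt{l/\tau}\qquad(|w|=1,\ l\ge1).
\end{equation}

\emph{Step 2: Taylor polynomials are small.} Let $g\in\A_r$ with $\norm g_{L^2(P)}\le e^{-d^\kappa}=e^{-\tau^2}$. Put $m=\lceil\tau^{1/4}\rceil$, $g_k=g_{c,k}$ and $T(y)=\sum_{k\le J}g_k(y-c)$.

Lemma~\ref{le:sum} with radius $r/2$, applied to $z\mapsto g(c+z(y-c))$, gives
\[
g(y)=\sum_{k\le m}\lambda_{m,k}g_k(y-c)+O(q^{-m})\qquad(y\in\B).
\]
By H\"older's inequality and \eqref{eq:subg} with $l=km$, we have $\norm{g_k(y-c)}_m\le2(C\tau^{-1/4})^k$ for $k\le m$. Consequently
\[
\norm{g-T}_m\le C_J\big(q^{-m}+\tau^{-(J+1)/4}\big).
\]
Since $|g|\le2$, we also have $\norm g_m\le2\big(e^{\tau/2-2\tau^2}/\epsilon\big)^{1/m}$, which is superpolynomially small in $d$. So for large $d$,
\begin{equation}\label{eq:T}
\norm T_m\le\tau^{-J/4}=d^{-\kappa J/8}.
\end{equation}

\emph{Step 3: the point and its curve.} Lift $y\in\B$ to the unit vector
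\[
\psi_y=\Big(\tfrac12,\ \tfrac14(y-c),\ \sqrt{\tfrac34-\tfrac1{16}|y-c|^2}\Big)
\]
and apply Lemma~\ref{le:curve} to $\psi_x$ with $x\sim Q$. Let $\operatorname{err}(x,s)$ be the sum of the $J+1$ quantities inside the expectations in \eqref{eq:curve}. The mean of $\inner{\psi_x^N,R_N^{-1}\psi_x^N}$ is the rank of $R_N$. By Markov's inequality, each of the following holds with $Q$-probability at least $0.9$:
\[
\int_0^2|v_a-\psi_x|\,da\le20,\qquad\inner{\psi_x^N,R_N^{-1}\psi_x^N}\le10(d+2)^N,\qquad\int_{s_0}^{2s_0}\operatorname{err}(x,s)\,ds\le10(J+1)\eta s_0 .
\]
Fix a bad $x$ with all three properties. This choice does not depend on $g$. The compact set
\[
E=\{s\in[s_0,2s_0]:\operatorname{err}(x,s)\le20(J+1)\eta\}
\]
has length at least $s_0/2$.

Let $y(s)$ be $c$ plus four times the middle $d$ coordinates of $Y(s)$. This curve is entire, is real for real $s$, and has $y(0)=x$. By the first property, $Y$ and $y'$ are bounded on $[-1,3s_0]+i[-1,1]$ by a constant depending only on $s_0$. Hence $|\Im y(s)|<r$ on a rectangle $\Omega=(-1,3s_0)+i(-b,b)$ with $b=b(r,s_0)>0$. On this rectangle $g(y(s))$ is holomorphic and bounded by $2$.

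\emph{Step 4: transfer from the data to the curve.} For $1\le j\le J$ and a real tensor $G$ of order $j$, write $G(y)=\inner{G,\psi_y^j}$. Consider the entire function
\[
h(z)=\big\langle\psi_x^N\otimes G,\ (R_N^{-z}\otimes I)\,R_{N+j}^z\,\psi_x^{N+j}\big\rangle,
\]
where the pairing is bilinear. It is bounded on vertical strips, and $|h|\le|G|$ on $\Re z=0$. On $\Re z=1/2$, the Cauchy--Schwarz inequality and the definition of $R_{N+j}$ give
\[
|h(z)|^2\le\E_{y\sim Q}\big[w(y)G(y)^2\big],\qquad w(y)=|\inner{R_N^{-z}\psi_x^N,\psi_y^N}|^2 .
\]
Here $\E_Qw\le1$, and $w\le10(d+2)^N$ by the second property. By H\"older's inequality,
\[
|h(z)|\le(\sup w)^{1/m}\norm G_m\le2\norm G_m\qquad\text{for large }d.
\]
Hadamard's three lines theorem now gives, for $z=s/\log d$ with $s\le2s_0$,
\begin{equation}\label{eq:three}
|h(z)|\le2\,|G|^{1-2z}\,\norm G_m^{2z}.
\end{equation}

The operator in $h$ telescopes to $V_N(z)V_{N+1}(z)\cdots V_{N+j-1}(z)$, where $V_n$ acts on the first $n+1$ factors. Apply these contractions from right to left. Each meets an unchanged vector $\psi_x^{n+1}$ and replaces its last factor by $Y(s)$, up to an error of at most $\operatorname{err}(x,s)$. Thus
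\begin{equation}\label{eq:mult}
|h(s/\log d)-\inner{G,Y(s)^{\otimes j}}|\le C_J\,\eta\,|G|\qquad(s\in E).
\end{equation}

\emph{Step 5: conclusion.} Let $s\in E$. First take $j=1$, and let $G$ be any unit vector supported on the middle $d$ coordinates. By \eqref{eq:subg}, $\norm G_m\le d^{-\kappa/8}$. So \eqref{eq:three} and \eqref{eq:mult} give
\[
|y(s)-c|\le8e^{-\kappa s_0/4}+C_J\eta=r/8+C_J\eta\le r/2 .
\]
By \eqref{eq:A}, it follows that $|g(y(s))-T(y(s))|\le2^{-J}$.

Next take $j=J$, and let $G$ be the coefficient tensor of the form $\sum_{k\le J}(2Y_1)^{J-k}g_k(4\tilde Y)$, where $\tilde Y$ denotes the middle coordinates. Then $G(y)=T(y)$ on $\B$ and $|G|\le2(4/r)^J$. By \eqref{eq:T} and \eqref{eq:three},
\[
|h(s/\log d)|\le4(4/r)^Je^{-\kappa Js_0/4}=4\cdot16^{-J}\le2^{-J}.
\]
Since $|Y_1(s)-1/2|\le\operatorname{err}(x,s)$, \eqref{eq:mult} yields $|T(y(s))|\le2^{-J}+C_J\eta$. For small $\eta$ we conclude that $|g(y(s))|\le3\cdot2^{-J}$ on $E$.

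Finally, apply Lemma~\ref{le:prop} to $g(y(s))/2$ on $\Omega$, with $S=[0,2s_0]$ and $\gamma=1$. This gives
\[
|g(x)|=|g(y(0))|\le2\,(3\cdot2^{-J})^{\theta},
\]
where $\theta>0$ depends only on $r$ and $\kappa$. For $J$ large the right side is at most $\epsilon$. This holds for every $g$ considered in Step 2, so $x$ is not bad, which is the desired contradiction.
\end{proof}

\end{document}
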